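# Branching on Values: The Limits of Dynamic Variable Ordering on Sparse Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Elimination can exploit zero entries in the CPTs and can order the variables differently along every branch of its search. We determine how far these features improve its worst case on two classes of networks. We fix the network structure, allow each table at most $N$ nonzero entries once the evidence is entered, and ask for the best exponent of $N$. We show that: (1) on a cycle of $\ell\ge4$ variables the exponent is exactly $2-1/(\ell-1)$, strictly between the submodular width and the exponent of static orderings; (2) when the tables are the vertices of a graph and the variables are its edges, the exponent is linear in the treewidth of that graph, so dynamic orderings improve it by at most a constant factor; (3) on hypercubes the exponent is $\Omega(k\sqrt{\log k})$, where $k$ is the submodular width, although another algorithm performs exact inference with exponent $O(k)$; and (4) this gap is the largest possible for the networks in (2). The lower bounds are unconditional and allow unlimited caching, perfect nogoods and context specific structure. They use large domains, and apply to search that branches on the individual values of the given variables.

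## 1 Introduction

Backtracking search with caching is not a worst case optimal way to exploit zeros, even with the best dynamic variable ordering. In this paper we show that its exponent can be too large by an unbounded factor.

Value Elimination (Bacchus, Dalmao, & Pitassi 2003) matches variable elimination when given the same ordering, and is exponentially faster on some problems. Its authors trace this advantage to the fact that assigning a variable splits the problem, so that each piece can be pruned and ordered separately. Their speedup holds for one family of problems. It is natural to ask how much of it can be turned into a guarantee for all sparse tables on a given structure.

There are two benchmarks for such a guarantee. A static ordering achieves an exponent equal to the fractional hypertree width (Olteanu & Závodný 2015). Partitioning the tables, and decomposing each piece differently, achieves the submodular width $k$, which can be smaller (Marx 2013; Abo Khamis, Ngo, & Suciu 2017). The latter algorithms decide whether the evidence is possible. Their pieces overlap, so their extension to sums uses a width that may be larger (Abo Khamis *et al.* 2020). Dynamic ordering also gives each piece its own decomposition, and its pieces are disjoint. One might therefore hope that it computes exact probabilities with exponent $k$. Schoell and Vinall-Smeeth (2027) raise the corresponding possibility for circuits with decision gates.

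Earlier lower bounds do not exclude this. Beame *et al.* (2013) separate the traces of backtracking from more general circuits, but on particular functions, without comparing worst case exponents on a common structure. Berkholz and Vinall-Smeeth (2025) prove a bound of $N^{\Omega(k^{1/4})}$ for all union-product circuits, and Schoell and Vinall-Smeeth improve such bounds using pursuit games. No bound for all union-product circuits can have exponent above $k$, since those circuits attain it. To our knowledge, ours are the first bounds for backtracking with unrestricted caching, decomposition and dynamic ordering that exceed the submodular width.

We show that the hope fails on a cycle of four variables, where backtracking has exponent $5/3$ and $k=3/2$. On hypercubes it fails by a factor of order $\sqrt{\log k}$. The reason is that backtracking learns which piece of the problem it is in only by assigning variables. By then it has already committed to part of a decomposition.

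In the rest of the paper we first describe the circuits traced by backtracking, and a way of playing against them. We then treat cycles, prove a lower bound for every graph, give the faster algorithm for hypercubes, and show that the resulting gap is tight for graph networks.

## 2 Backtracking on Sparse Tables

A *problem* consists of finite-valued variables and nonnegative tables $T_j$ over subsets of them, called scopes. The task is to compute $Z=\sum_xF(x)$, where $F=\prod_jT_j$. The *structure* of the problem is the hypergraph $H$ of scopes. The problem is *$N$-sparse* if each table has at most $N$ nonzero entries, given as a list.

Every problem is an instance of Bayesian inference. Make each variable a root with a uniform prior. Scale $T_j$ into $[0,1]$, and add an observed binary node whose parents are the scope of $T_j$ and whose likelihood is $T_j$. The probability of the evidence is then a known multiple of $Z$.

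The *submodular width* $\mathrm{subw}(H)$ is the least $k$ with the following property. For every monotone submodular function $b$ on sets of variables, with $b(\emptyset)=0$ and $b\le1$ on every scope, $H$ has a tree decomposition in which every bag has $b$-value at most $k$.

### 2.1 Branching Circuits

A *branching circuit*, or multi-valued decision-DNNF, is a rooted acyclic directed graph in which each node $g$ computes a 0/1 function $f_g$. Let $\mathrm{var}(g)$ be the set of variables branched on at or below $g$. There are two kinds of node.

- A *product node* has children with pairwise disjoint sets $\mathrm{var}$, and computes their product. With no children it computes 1.
- A *branch node* on $X$ has arcs labelled by distinct values of $X$, and $X$ is not branched on below it. It computes the function of the child selected by the value of $X$, or 0 if that value has no arc.

The *size* of the circuit is the number of arcs leaving branch nodes. It is a circuit *for* a problem if its root computes the indicator $f$ of $F\ne0$. It is *static* if all its paths respect one ordering of the variables.

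A run of Value Elimination that examines $s$ values yields a circuit for the problem of size at most $s$, by the standard trace construction (Huang & Darwiche 2007). Each nonzero factor that the run creates becomes a branch node on the variable just summed out. Each value with a nonzero product gets an arc to a product node, whose children are the factors multiplied into that product. These factors subsume disjoint sets of variables, because subsumed variables are inactive. Multiplying out the nested sums recovers exactly the nonzero terms $F(x)$, so the root computes $f$.

Nogoods and propagation only remove arcs that contribute nothing. Context specific structure only changes which variables are separated or skipped, and which nodes are shared. A lower bound on circuit size therefore covers all of these techniques, under every ordering heuristic.

The *backtracking exponent* $\mathrm{bt}(H)$ is the infimum of the $\alpha$ such that every $N$-sparse problem with structure $H$ has a branching circuit of size $O(N^\alpha)$. The hidden constant may depend on $H$.

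### 2.2 Playing Against a Circuit

In our hard problems every domain has a special value called *blank*. A *position* $(\sigma,L)$ consists of a partial assignment $\sigma$ and a set $L$ of unassigned variables, called *live*. Let $f[\sigma,L]$ be the function of $L$ obtained from $f$ by applying $\sigma$ and making all remaining variables outside $L$ blank.

A node $g$ *represents* $(\sigma,L)$ if $f_g[\emptyset,L]=f[\sigma,L]$. The root represents every position with $\sigma=\emptyset$. A position is *tied* if $f[\sigma,L]$ is nonconstant and is not a product of two nonconstant 0/1 functions of disjoint sets of variables.

LEMMA 1 *If some node represents a tied position $(\sigma,L)$, then so does a branch node $g$ on a variable $X\in L$. Moreover, let $\sigma'$ extend $\sigma$ by $X=a$, and let $L'\subseteq L-X$. If $f[\sigma',L']$ is not identically zero, then $g$ has an arc labelled $a$, and its endpoint represents $(\sigma',L')$.*

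*Proof.* Take a representing node $g$ with no representing child. Suppose $g$ is a product node. After blanking the variables outside $L$, exactly one child is nonconstant, since the position is tied. The others equal 1, so that child represents the position. Suppose instead that $g$ branches on a variable outside $L$. Then its blank child represents the position. Hence $g$ branches on some $X\in L$. For the second claim, set $X=a$ and blank the variables of $L-X$ outside $L'$ in the identity $f_g[\emptyset,L]=f[\sigma,L]$. ∎

We can thus treat a circuit as an opponent. It names a live variable, and we answer with a value and a smaller live set, keeping the position tied.

The following test certifies that a position is tied. Two live variables $X,Y$ *clash* if there are values $a,b$ such that, with all other live variables blank, $f[\sigma,L]$ accepts $X=a$ alone and $Y=b$ alone but rejects both together. Clashing variables cannot be on different sides of a factorization. So *if $|L|\ge2$ and the graph of clashes is connected, the position is tied*. The function then also depends on every live variable.

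## 3 Performance Limits

### 3.1 Cycles

Let $C_\ell$ have variables $X_1,\dots,X_\ell$ and tables $T_i(X_i,X_{i+1})$, with indices modulo $\ell$. Splitting the values by degree before the search gives exponent $2-1/\lceil\ell/2\rceil$ (Alon, Yuster, & Zwick 1997). This is the submodular width of $C_\ell$ (see Fan, Koutris, & Zhao 2023). On long cycles dynamic ordering recovers about half of this saving.

THEOREM 2 *For $\ell\ge4$ we have $\mathrm{bt}(C_\ell)=2-1/(\ell-1)$. For static circuits the exponent is 2.*

*Proof.* **Upper bound.** Let $\delta=1/(\ell-1)$. Call a value $a$ of $X_i$ *heavy* if $T_i(a,b)\ne0$ for more than $N^\delta$ values $b$. Each variable has at most $N^{1-\delta}$ heavy values.

Branch on $X_1,X_2,\dots$ in order, using only values supported by the tables, until some $X_i$ with $2\le i<\ell$ receives a heavy value. There are at most $N$ choices for $(X_1,X_2)$, and each further step multiplies their number by at most $N^\delta$. This phase uses $O(N^{1+(\ell-2)\delta})=O(N^{2-\delta})$ arcs.

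After a heavy value $X_i=a$, branch on $X_\ell,X_{\ell-1},\dots,X_{i+1}$. The subproblem at $X_j$ depends only on $i$, $a$ and the value of $X_{j+1}$, and is cached under these. For fixed $i,a,j$, the arcs correspond to nonzero entries of $T_j$. This phase also uses $O(N^{2-\delta})$ arcs. Treating every value of $X_1$ as heavy gives a static circuit of size $O(N^2)$.

**Lower bound.** Fix $p\ge2$ and a large set of $q$ colours. The values of each variable are the sets of at most $p$ colours, with $\emptyset$ as blank. Let $T_i=1$ if $|X_i\cup X_{i+1}|\le p$, and $T_i=0$ otherwise. Then $N=O(q^p)$.

All our answers will have at most $p-1$ colours. Initially every variable is live. After the first answer, $L$ will be an interval of the cycle, flanked by assigned values $A$ and $A'$.

Adjacent live variables $X,Y$ clash. Give $X$ a set of $p$ colours containing the flank next to $X$, if there is one, and give $Y$ a single colour outside that set. So every such position with $|L|\ge2$ is tied.

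Take $p=\ell-1$. Answer the first query with $p-1$ new colours. Now $A=A'$ and $|L|=p$, so
$$|A|=|A'|=p-1\qquad\text{and}\qquad |A\cap A'|\le|L|-1 .$$
We maintain these conditions while $|L|\ge2$.

- If the queried variable is an end of $L$, say next to $A$, answer with $A$ after replacing one colour by a new one. Choose the replaced colour in $A\cap A'$ if possible. The rest of $L$ stays live.
- Otherwise answer with $p-1$ new colours, and keep the part of $L$ on one side.

Neither answer violates a table.

Eventually $L=\{X\}$ and $A\cap A'=\emptyset$. The function $f[\sigma,L]$ accepts all $q$ singletons. The pairs it accepts are exactly those with one colour in $A$ and one in $A'$. The position is tied, so Lemma 1 gives a branch node on $X$ that has at least $q$ arcs and determines the set $A\cup A'$.

Draw the new colours from a uniformly random sequence of $\ell p$ distinct colours. A given set of $2p-2$ colours occurs in this sequence with probability at most $(\ell p/q)^{2p-2}$. Hence there are $\Omega(q^{2p-2})$ different final nodes, and the size is $\Omega(q^{2p-1})=\Omega(N^{2-1/p})$.

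For a static circuit let $p$ be arbitrary, and let $X$ be the last variable in the ordering. The circuit must always query the earliest live variable, since the function depends on all of them. Give each of the two neighbours of $X$ its own $p-1$ new colours. This is allowed because they are not adjacent. Answer all other queries with blank, and keep the interval containing $X$. We reach the same final position, so the exponent is at least $2-1/p$ for every $p$. ∎

### 3.2 Dynamic Orderings on Graph Networks

Let $G=(V,E)$ be a connected simple graph. The *graph network* $G^*$ has one variable for each edge, and one table for each vertex, over the edges at that vertex. In the Bayesian network each root has exactly two observed children.

If $G$ has treewidth $t$, then $G^*$ has a tree decomposition in which each bag is covered by $t+1$ scopes. A static circuit of size $O(N^{t+1})$ therefore always exists (Olteanu & Závodný 2015). No dynamic ordering improves this exponent by more than a constant factor.

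THEOREM 3 *Let $G$ be connected, with $m$ edges and treewidth $t\ge4$, and let $q\ge6m^2$. There is a $(1+mq)^4$-sparse problem on $G^*$, with 0/1 tables, for which every branching circuit has size at least $(q/6m^2)^{(t-2)/4}$. Consequently*
$$\frac{t-2}{16}\le\mathrm{bt}(G^*)\le t+1 .$$

The problem is partial edge colouring. Each edge is blank or has one of $q$ colours. The table at a vertex equals 1 if at most four of its edges are coloured and their colours are distinct, and equals 0 otherwise.

The search can forget a colour once it has assigned all the neighbouring edges. We prevent it from forgetting many colours by keeping coloured vertices attached, along live paths, to a part of $G$ that is hard to separate. We develop this strategy in two stages. The first uses Menger's theorem to advance a separator, in the manner of (Bienstock *et al.* 1991).

**Advancing a separator.** Seymour and Thomas (1993) show that a graph of treewidth $t$ has a *haven*. This assigns to each $Y\subseteq V$ with $|Y|\le t$ a component $\beta(Y)$ of $G-Y$, so that any two of these components *touch*: they intersect or are joined by an edge. Two consequences are immediate, for sets of size at most $t$.

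- If $Y\subseteq Y'$, then $\beta(Y')\subseteq\beta(Y)$.
- If $\beta(Y)$ is also a component of $G-Y'$, then $\beta(Y')=\beta(Y)$.

Let $P,S\subseteq V$ be disjoint, with $|P|+|S|\le t$. The *region* of $(P,S)$ is $R=\beta(P\cup S)$. The pair is *tight* if no $S'\subseteq V\setminus P$ with $|S'|\le|S|$ has $\beta(P\cup S')\subsetneq R$.

In a tight pair every $s\in S$ has a neighbour in $R$. Otherwise removing $s$ would leave the region unchanged, and adding a vertex of $R$ in its place would shrink the region. Also, $(P+s,S-s)$ is tight with the same region, since a set $S'$ violating this would give a set $S'+s$ violating the tightness of $(P,S)$.

LEMMA 4 *Let $(P,S)$ be tight with region $R$, let $|P|+|S|<t$, and let $u\in R$. There is a tight pair $(P,S^+)$ with $|S^+|=|S|+1$, $S^+\subseteq S\cup R$, and region $R^+\subseteq R-u$. Moreover, there are $|S|+1$ disjoint paths from $S+u$ to $S^+$ in which every vertex after the first lies in $R\setminus R^+$.*

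*Proof.* Consider the sets $S^+\subseteq V\setminus P$ of size at most $|S|+1$ for which $R^+=\beta(P\cup S^+)$ lies in $R-u$. The set $S+u$ is one of them. Choose one with $R^+$ minimal. Tightness of $(P,S)$ gives $|S^+|=|S|+1$, and minimality makes $(P,S^+)$ tight. Every vertex of $S^+$ therefore has a neighbour in $R^+\subseteq R$, so $S^+\subseteq S\cup R$.

Suppose that a set $Y\subseteq V\setminus P$ with $|Y|\le|S|$ meets every path from $S+u$ to $S^+$ in $G-P$. Let $B=\beta(P\cup Y)$. Since $B$ touches $R^+$, it meets $R^+\cup S^+$. If $B$ also met $S+u$, which lies outside $R^+$, it would contain a path from $S+u$ to $S^+$ avoiding $Y$. So $B$ avoids $P$, $S$ and $u$. Since it is connected and touches $R$, it lies in $R-u$. This contradicts the tightness of $(P,S)$.

Menger's theorem now gives $|S|+1$ disjoint paths in $G-P$. Each meets $S+u$ only in its first vertex and $S^+$ only in its last. Such a path cannot enter $R^+$, since it would have to pass through $S^+$ first. Its vertices after the first avoid $P\cup S$, and the last of them lies in $R$, so all of them lie in $R$. ∎

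**The strategy.** We now prove Theorem 3. We maintain a tight pair $(P,S)$ with $|P|\le|S|$ and region $R$, together with $|S|$ disjoint paths that avoid $R$, one ending at each vertex of $S$. A path may be a single vertex. Its first vertex, the *head*, is incident with a coloured edge.

The live edges are the edges of the paths, and the edges with one end in $R$ and the other in $R\cup S$. Initially $P=S=\emptyset$, $R=V$, and all edges are live.

To *advance at* $u\in R$, we add a new path ending at $u$, apply Lemma 4, and prolong all our paths along those of the lemma. They remain disjoint and avoid the new region. The sets $R$ and $R\cup S$ can only shrink, and the edges supplied by the lemma were already live.

When the circuit queries a live edge $e$, we give it a colour not used before. We then update the position as follows.

1. *The edge $e$ lies on a path.* Discard $e$ and the part of the path before it. The other end of $e$ becomes the head.

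2. *The edge is $e=su$, with $s\in S$ and $u\in R$.* Discard the path ending at $s$, and move $s$ from $S$ to $P$. Advance at $u$, with the new path consisting of $u$ alone. Let $S_1$ and $R_1\subsetneq R$ be the resulting separator and region.

   The vertex $s$ has a neighbour $u'\in R_1$. Otherwise $\beta(P\cup S_1)=R_1$ for the old set $P$. Since $S_1$ has the size of the old set $S$, this would contradict the tightness of the old pair. The edge $su'$ was live, and it differs from $e$ because $u\notin R_1$. Advance at $u'$, with the new path $s,u'$. In total, $|P|$ and $|S|$ have each grown by one.

3. *The edge is $e=uv$, with $u,v\in R$.* Advance at $u$, with the new path consisting of $u$ alone. This increases $|S|$ by one. If $e$ now lies on a path, continue with case 1. If $v$ is still in the region, then $u$ is in the separator, and we continue with case 2. Otherwise do nothing more.

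In each case the new heads are ends of $e$, and the new live set is contained in the old one minus $e$. A round increases $|P|+|S|$ by at most 3. We play while $|P|+|S|\le t-3$, so every use of Lemma 4 is legitimate.

**No table is violated.** Between rounds, give each vertex a rank:

| Rank | Vertex |
|---|---|
| 0 | in $R$ |
| 1 | on a path, but not its head |
| 2 | a head outside $P$ |
| 3 | a head in $P$ |
| 4 | outside $R$ and on no path |

Ranks never decrease. Paths are prolonged only at their far ends and only into $R$, and the one vertex outside $R$ that joins a new path is $s$ in case 2, which rises to rank 3.

Both ends of $e$ rise in rank in each round. In case 1, one end leaves the path and the other becomes its head. In case 2, $s$ rises from rank 1 or 2 and $u$ leaves $R$. In case 3, both ends leave $R$. The number of coloured edges at a vertex is therefore at most its rank. So no table is violated, and each end of a live edge has at most three coloured edges.

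**The position stays tied.** Two live edges with a common end clash: either one can take a given unused colour, but they cannot both take it. The live edges form a connected subgraph, since $R$ is connected and every vertex of $S$ has a neighbour in it.

There are at least two live edges. This is clear if $|S|\ge2$. Otherwise $|P\cup S|\le2$. We always have $|P\cup S\cup R|>t$, as otherwise $\beta(P\cup S\cup R)$ would both lie in $R$ and avoid it. So in this case $|R|\ge3$.

**Counting nodes.** Each round removes a live edge, so the play stops within $m$ rounds. It then has $|P|+|S|\ge t-2$, and hence at least $(t-2)/2$ heads. A coloured edge meets at most two heads, so at least $j=\lceil(t-2)/4\rceil$ different colours occur at heads. By Lemma 1, a branch node $g$ with at least one arc represents the final position.

For any edge $e$, let $\Gamma(g,e)$ be the set of colours $c$ such that $f_g$ rejects the assignment with $e=c$ and all other edges blank. Let $\Gamma(g)$ be the union of those sets $\Gamma(g,e)$ that have at most six elements. This set depends only on $g$, and has at most $6m$ elements.

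If $e$ is live, then $\Gamma(g,e)$ is exactly the set of colours at the ends of $e$, of which there are at most six. Every head meets a live edge. So $\Gamma(g)$ contains at least $j$ of the colours played.

Take the colours from a uniformly random sequence of $m$ distinct colours. For a fixed $g$, the probability that $j$ of them lie in $\Gamma(g)$ is at most
$$\binom mj\left(\frac{6m}{q}\right)^j\le\left(\frac{6m^2}{q}\right)^j .$$
Every play ends at some node, so there are at least $(q/6m^2)^j$ final nodes. Each table has at most $\sum_{i\le4}(mq)^i\le(1+mq)^4$ nonzero entries. Letting $q$ grow gives the bound on $\mathrm{bt}(G^*)$, and completes the proof of Theorem 3. ∎

The tables need not be huge compared with the network. Already $q=6m^3$ gives tables of size $N=m^{O(1)}$ and a lower bound of $N^{\Omega(t)}$, with absolute constants.

### 3.3 Splitting the Tables can be Unboundedly Better

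Let $Q_d$ be the $d$-dimensional hypercube, with $n=2^d$ vertices. Its treewidth is $\Theta(n/\sqrt d)$ (Chandran & Kavitha 2006), so Theorem 3 gives $\mathrm{bt}(Q_d^*)=\Theta(n/\sqrt d)$.

The cube can be halved along any of $d$ coordinates, and sparse tables cannot make all of these cuts expensive for the same assignment. An algorithm that sorts the assignments by their cheap cuts before assigning any variable can therefore do better.

THEOREM 5 *Fix $d\ge64$, and let $n=2^d$. Then $\mathrm{subw}(Q_d^*)\le56n/d$. Moreover, for every $N$-sparse problem on $Q_d^*$, the sum $Z$ can be computed exactly in $N^{56n/d+o(1)}$ operations. The table entries are only added and multiplied.*

*Proof.* Both claims use the same way of cutting the cube.

**Blocks and seams.** Let $r=\lceil\log_2d\rceil$. Choose disjoint ordered groups of coordinates $D_0,\dots,D_{r-1}$, where $D_i$ has $d_i=\lfloor2^{-i/2}d/8\rfloor$ elements. These sizes sum to less than $d$. Since $2^i<d$ and $d\ge64$, the quantity being rounded is at least 1, so $d_i\ge2^{-i/2}d/16$.

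A *$j$-block* of group $i$ is a subcube whose free coordinates are the first $j$ coordinates of $D_i$. It is *maximal* if $j=d_i$. For $j\ge1$, a $j$-block $K$ consists of two $(j-1)$-blocks $K_0,K_1$. The set $C_K$ of edges between them is the *seam* of $K$. Writing $E(K)$ for the edges with an end in $K$, we have
$$E(K_0)\cup E(K_1)=E(K),\qquad E(K_0)\cap E(K_1)=C_K. \tag{1}$$

Suppose that the seams have costs $c_K\ge0$ such that, for some $\lambda$ and every maximal block $M$,
$$\sum_{K\subseteq M}c_K\le\lambda|M| . \tag{2}$$
Here $K$ ranges over the blocks with $j\ge1$ in the same group as $M$.

**The cutting procedure.** We halve the cube recursively, to depth $r$. A part $W$ at depth $i<r$ has one fixed coordinate in each of $D_0,\dots,D_{i-1}$. It is therefore a disjoint union of maximal blocks of group $i$. The seams of the $j$-blocks in $W$ together form the cut of $W$ along the $j$th coordinate of $D_i$.

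Inspect these seams for $j=1,2,\dots$ in turn, and cut $W$ at the first $j$ for which their total cost is at most $\lambda|W|/d_i$. By (2) such a $j$ exists. Along any branch of the recursion, the chosen seams have total cost at most
$$\sum_{i<r}\frac{\lambda n2^{-i}}{d_i}\le\frac{16\lambda n}{d}\sum_{i\ge0}2^{-i/2}<\frac{55\lambda n}{d}. \tag{3}$$
Each leaf part has at most $n/d$ vertices.

Give each internal part a bag consisting of its own cut and those of its ancestors. Give each leaf part $W$ a bag consisting of its ancestors' cuts and $E(W)$. This is a tree decomposition of $Q_d^*$. Every scope lies in a leaf bag, a cut edge occurs exactly in the subtree of the part where it is cut, and any other edge occurs in just one leaf.

Furthermore, *every inspected seam lies inside a bag*. This is clear for the chosen seams. If the seam of $K$ was inspected in $W$ but not chosen, then all free coordinates of $K$ precede the chosen coordinate in $D_i$. Later cuts use other groups. So $K$ is never cut, and it lies inside one leaf part.

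**The width.** Let $b$ be as in the definition of submodular width, and put $c_K=b(C_K)$. By (1) and submodularity,
$$c_K\le b(E(K_0))+b(E(K_1))-b(E(K)).$$
Summing over the blocks within a maximal block gives (2) with $\lambda=1$. By (3) and subadditivity, every bag has $b$-value at most $56n/d$.

**Costs for an assignment.** For the algorithm we imitate this argument with code lengths. The idea of following a submodularity proof with subprobability measures comes from PANDAExpress (Abo Khamis, Ngo, & Suciu 2025).

Put $\lambda=\lceil\log_2N\rceil$. For a vertex set $K$, let $J_K$ be the set of assignments to $E(K)$ on which all tables in $K$ are nonzero. It can be listed by trying at most $N^{|K|}$ combinations of entries. For each block we define an integer function $h_K$ on $J_K$ satisfying
$$\sum_{x\in J_K}2^{-h_K(x)}\le1. \tag{4}$$
For a single vertex let $h_K=\lambda$. For a larger block and an assignment $y$ to $C_K$, let
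$$\mu_K(y)=\sum_{x\in J_{K_1},\ x\text{ extends }y}2^{-h_{K_1}(x)},\qquad c_K(y)=\lfloor-\log_2\mu_K(y)\rfloor ,$$
where $c_K(y)$ is defined only if $\mu_K(y)>0$. Then set
$$h_K(x)=h_{K_0}(x)+h_{K_1}(x)-c_K(x),$$
each function being applied to the appropriate restriction of $x$. Summing first over the variables outside $E(K_0)$, and using $2^{c_K(y)}\mu_K(y)\le1$, proves (4) for $K$.

By (4), both $c_K$ and $h_K$ are nonnegative. It follows inductively that both are at most $\lambda|K|$. Blocks have at most $2^{d/8}\le n/d$ vertices, so all these functions can be computed in $N^{n/d+o(1)}$ operations.

We need two properties of the costs. First, if $F(x)\ne0$, then for each maximal block $M$,
$$\sum_{K\subseteq M}c_K(x)=\lambda|M|-h_M(x)\le\lambda|M| ,$$
which is (2). Second, at most $2^{c+1}$ assignments $y$ to a seam have cost $c$. Indeed each has $\mu_K(y)>2^{-c-1}$, and the values of $\mu_K$ sum to at most 1.

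**The sum.** For $x$ with $F(x)\ne0$, run the cutting procedure with the costs $c_K(x)$. The *record* $\rho$ of $x$ lists the inspected seams and their costs $\rho_K$. The procedure is deterministic, so $x$ has record $\rho$ exactly when $c_K(x)=\rho_K$ for all $K$ listed in $\rho$. Hence
$$Z=\sum_\rho\ \sum_xF(x)\prod_{K\in\rho}\mathbf 1[c_K(x)=\rho_K], \tag{5}$$
and no assignment is counted twice. We let $\rho$ range over the distinct records obtained from all cost vectors with entries in $\{0,\dots,\lambda n\}$ that satisfy (2). For fixed $d$ there are $(\log N)^{O(1)}$ such vectors.

Fix $\rho$, and with it a tree decomposition. Every table and every indicator in (5) lies inside a bag, so the jointree algorithm computes the inner sum. In each bag it need only consider the rows that give every chosen seam its recorded cost and, at a leaf $W$, restrict to a member of $J_W$. A branch contains at most $n$ chosen seams. By (3), the number of these rows is at most
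$$2^{55\lambda n/d+n}\,N^{n/d}=O(N^{56n/d}),$$
and they can be listed within the same bound. Summing over the records proves the theorem. ∎

### 3.4 The Gap is Tight for Graph Networks

No graph network has a larger gap than the hypercube. The proof combines known tools: a minimax argument as in (Lanzinger 2026b), and the geometric approach to vertex separators of (Feige, Hajiaghayi, & Lee 2008). We use two published facts.

- A graph of treewidth $t$ has a set $U$ of at least $t+1$ vertices such that any $A,A'\subseteq U$ of equal size are joined by $|A|$ disjoint paths. This is due to Reed; see (Harvey & Wood 2017).
- There is an absolute constant $c>0$ with the following property. Suppose $\nu\ge2$ unit vectors have squared distances that satisfy the triangle inequality and sum to at least $\nu^2/2$ over unordered pairs. Then two subsets of at least $c\nu$ vectors each are at squared distance at least $c/\sqrt{\log\nu}$ from one another (Arora, Rao, & Vazirani 2009).

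PROPOSITION 6 *If $G$ is connected and $k=\mathrm{subw}(G^*)$, then $G$ has treewidth $O(k\sqrt{\log(k+1)})$.*

*Proof.* Take $U$ as above, and let $\nu=|U|\ge2$. Call an edge set $B$ *balanced* if each component of $G-B$ contains at most $\nu/2$ vertices of $U$.

Let $w$ be any nonnegative weighting of the edges with total weight at most 1 at each vertex. By the definition of $k$, some tree decomposition of $G^*$ has all bags of weight at most $k$. One of its bags is balanced. To see this, assign each vertex of $G$ to a bag containing all its edges, and take a centroid bag $B$ for the vertices of $U$. In $G-B$ the vertices assigned to $B$ are isolated, and no edge joins vertices assigned to different branches at $B$.

By the minimax theorem there is a random balanced set $B$ with $\mathbb E[w(B)]\le k$ for every such $w$. Linear programming duality then gives numbers $y_v\ge0$ with
$$\sum_vy_v\le k\qquad\text{and}\qquad\Pr[uv\in B]\le y_u+y_v\quad\text{for every edge }uv .$$

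Give the components of $G-B$ independent uniform signs, and let $z_v$ be the sign of $v$. These random variables are unit vectors in $L^2$, and $\|z_u-z_v\|^2$ is twice the probability that $B$ separates $u$ from $v$. So the squared distances satisfy the triangle inequality. By balance, they sum to at least $\nu^2/2$ over the pairs in $U$.

The two facts now give at least $c\nu$ disjoint paths whose ends are at squared distance at least $c/\sqrt{\log\nu}$. Each edge $uv$ has $\|z_u-z_v\|^2\le2(y_u+y_v)$, so the $y_v$ on each path sum to at least $c/(4\sqrt{\log\nu})$. Thus $c^2\nu/\sqrt{\log\nu}\le4k$, and the claim follows. ∎

COROLLARY 7 *Every graph network of submodular width $k$ has backtracking exponent $O(k\sqrt{\log(k+1)})$. The networks $Q_d^*$ have $k=\Theta(2^d/d)$ and backtracking exponent $\Theta(k\sqrt{\log k})$, while exact inference on them is possible with exponent $O(k)$.*

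*Proof.* The first claim follows from Proposition 6 and $\mathrm{bt}(G^*)\le t+1$. For $Q_d$, Theorem 5 gives $k=O(2^d/d)$. Proposition 6 and $t=\Theta(2^d/\sqrt d)$ give $k=\Omega(2^d/d)$. Theorems 3 and 5 give the two exponents. ∎

Lanzinger (2026a; 2026b) bounds the generalized and fractional hypertree widths by $O(k\log k)$ on classes that include graph networks. Both widths lie between $\mathrm{bt}(G^*)$ and $t+1$. For graph networks the best possible bound is therefore $\Theta(k\sqrt{\log k})$.

## 4 Conclusions

We have measured what dynamic ordering can gain from zeros in the worst case. On cycles it gives a definite saving over every static ordering, but less than splitting the tables gives. On graph networks it changes the exponent by at most a constant factor, and on hypercubes it loses a factor of order $\sqrt{\log k}$ to another exact algorithm. Better heuristics, stronger nogoods and larger caches cannot close these gaps.

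Two questions remain. We have shown that $\sqrt{\log k}$ is the largest gap only for graph networks, and other structures might have a larger one. Also, our lower bounds do not cover search that splits a domain into subsets, re-encodes the variables, or adds new ones. Two-way branching is already known to be stronger than value branching for refuting constraint problems (Hwang & Mitchell 2005). The algorithm of Section 3.3 branches on coarse statistics of many variables at once, and it would be interesting to know whether splitting the domains of single variables is enough.

## References

Abo Khamis, M.; Curtin, R.; Moseley, B.; Ngo, H.; Nguyen, X.; Olteanu, D.; and Schleich, M. 2020. Functional aggregate queries with additive inequalities. *ACM TODS* 45(4).

Abo Khamis, M.; Ngo, H.; and Suciu, D. 2017. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *PODS*.

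Abo Khamis, M.; Ngo, H.; and Suciu, D. 2025. PANDAExpress: A simpler and faster PANDA algorithm. Preprint.

Alon, N.; Yuster, R.; and Zwick, U. 1997. Finding and counting given length cycles. *Algorithmica* 17.

Arora, S.; Rao, S.; and Vazirani, U. 2009. Expander flows, geometric embeddings and graph partitioning. *JACM* 56(2).

Bacchus, F.; Dalmao, S.; and Pitassi, T. 2003. Value elimination: Bayesian inference via backtracking search. In *UAI*. arXiv:1212.2452.

Beame, P.; Li, J.; Roy, S.; and Suciu, D. 2013. Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*.

Berkholz, C., and Vinall-Smeeth, H. 2025. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438.

Bienstock, D.; Robertson, N.; Seymour, P.; and Thomas, R. 1991. Quickly excluding a forest. *J. Combin. Theory B* 52.

Chandran, L. S., and Kavitha, T. 2006. The treewidth and pathwidth of hypercubes. *Discrete Mathematics* 306.

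Fan, A.; Koutris, P.; and Zhao, H. 2023. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. arXiv:2304.14557.

Feige, U.; Hajiaghayi, M.; and Lee, J. 2008. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Computing* 38(2).

Harvey, D., and Wood, D. 2017. Parameters tied to treewidth. *J. Graph Theory* 84(4).

Huang, J., and Darwiche, A. 2007. The language of search. *JAIR* 29.

Hwang, J., and Mitchell, D. 2005. 2-way vs. d-way branching for CSP. In *CP*.

Lanzinger, M. 2026a. Cuts and gauges for submodular width. arXiv:2604.22663.

Lanzinger, M. 2026b. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840.

Marx, D. 2013. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *JACM* 60(6).

Olteanu, D., and Závodný, J. 2015. Size bounds for factorised representations of query results. *ACM TODS* 40(1).

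Schoell, A. T., and Vinall-Smeeth, H. 2027. A tractable circuit map for join queries. arXiv:2612.46474.

Seymour, P., and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58.
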